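\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathds{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\s}{\boldsymbol{s}}
\DeclareMathOperator{\E}{\mathds{E}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Saddle-Point Trapping by Non-Reversible Combination Policies\\ in Decentralized Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Second-order guarantees for the diffusion strategy describe the combination policy by its Perron vector and mixing rate, and suggest asymmetric weights as a way to leave saddle-points sooner. We ask whether a policy can instead turn a strict saddle-point into an attractor. Every policy can, except those that are reversible and positive semidefinite. For each policy we determine the largest negative curvature that can be trapped at a small step-size $\mu$, up to absolute constants and uniformly in the dimension $M\ge3$. For a non-reversible policy it is asymptotic to $\frac{2}{\pi}\alpha\zeta^2\mu\ln M$ until it reaches the smoothness constant, where $\alpha$ measures irreversibility and $\zeta$ the disagreement among local Hessians. In particular, no dimension-free step-size rules out attracting saddle-points, even for three agents. We also exhibit a trap that withstands gradient noise. For a two-layer classifier trained by $K$ agents, two rings with the same Perron vector and mixing rate have escape times $O(K\ln K)$ and $\exp(\Omega(K/\ln^2K))$.
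\end{abstract}

\section{Introduction and Related Work}
Suppose that $K$ agents hold smooth, possibly non-convex costs $J_k:\R^M\to\R$ and run the diffusion strategy~\cite{Sayed14}:
\begin{subequations}\label{eq:diffusion}
\begin{align}
  \boldsymbol{\phi}_{k,i}&=\w_{k,i-1}-\mu\left(\nabla J_k(\w_{k,i-1})+\s_{k,i}\right)\\
  \w_{k,i}&=\sum_{\ell=1}^K a_{\ell k}\boldsymbol{\phi}_{\ell,i}
\end{align}
\end{subequations}
Here $\s_{k,i}$ is gradient noise of power at most $\sigma_k^2$, and $A=[a_{\ell k}]$ is the combination policy. If $p$ is the Perron vector of $A$, the centroid $\sum_kp_k\w_{k,i}$ approximately descends along $J\triangleq\sum_kp_kJ_k$.

Vlaski and Sayed~\cite{VS19} estimated the time that~\eqref{eq:diffusion} needs to leave a saddle-point with $\lambda_{\min}(\nabla^2J)\le-\tau$. When the step-size is small and is normalized to
\begin{equation}\label{eq:norm}
  \mu'=\frac{\mu}{\sum_kp_k^2\sigma_k^2}
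\end{equation}
their estimate is $\sum_kp_k^2\sigma_k^2/(\mu\tau)$, up to a logarithm. This gives a speedup linear in $K$ for symmetric policies. It also leads them to minimize $\sum_kp_k^2\sigma_k^2$ over all policies on the graph, symmetric or not.

That objective depends on $A$ only through $p$, so the design problem usually has many solutions. Are they equally good at leaving saddle-points? More to the point, \emph{can a combination policy make a strict saddle-point attracting, and if so, up to what curvature?}

We find that the relevant property is reversibility, $p_ka_{\ell k}=p_\ell a_{k\ell}$. Without it, information visits the agents in a preferred order. The commutators of the local Hessians then fail to cancel, and they add a rotation to the motion of the centroid. This rotation can carry the descent direction into directions of positive curvature. Our results are as follows.
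\begin{itemize}
\item In dimension $M\ge3$, a policy admits no attracting strict saddle-point if and only if it is reversible and has no negative eigenvalue. For all other policies we determine the largest trapped curvature up to absolute constants, with the sharp asymptotic constant in the non-reversible case (Theorem~\ref{th:main}).
\item The Metropolis--Hastings policy recommended in~\cite{VS19} can fail this condition. Its lazy version satisfies it and solves the same design problem (Section~\ref{sec:comp}).
\item For the loss simulated in~\cite{VS19}, a doubly stochastic directed ring retains the linear speedup in its rate of instability while $K\lesssim\mu^{-1/2}$. Beyond that size it can be trapped for an exponentially long time, despite persistent noise (Section~\ref{sec:ring}).
\end{itemize}
These results do not contradict~\cite{VS19}, where the network, the dimension and $\tau$ are fixed before $\mu$ is taken small. They identify how small $\mu$ has to be for a saddle-point to be unstable at all.

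\subsection{Related Works}
Strict saddle-points are unstable for centralized gradient descent, which underlies its guarantees under random initialization~\cite{Lee16} and under noise~\cite{Jin21}. Decentralized gradient descent over undirected graphs is treated in~\cite{Daneshmand20,Swenson22,Qin25}. With symmetric weights it is gradient descent on a penalized cost, and instability follows from a Rayleigh quotient~\cite{Daneshmand20}. The results of~\cite{Daneshmand20} for directed graphs concern gradient tracking, a different recursion. For~\eqref{eq:diffusion} with a general policy, the closest guarantees known to us are the small step-size results~\cite{VS19,VS21}. Recent refinements of the role of topology~\cite{Liang25,Takezawa26} concern first-order guarantees. We are not aware of earlier work that characterizes the policies with attracting saddle-points or determines the curvature that they trap.

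Ziyin et al.~\cite{Ziyin23} showed that single-agent stochastic gradient descent can converge in probability to a saddle-point at which the noise vanishes. That effect is caused by sampling, whereas ours is present with exact gradients. For $M=1$, the Friedland--Karlin inequality~\cite{FK75} bounds the growth factor of~\eqref{eq:diffusion} below by $\prod_k(1-\mu J_k'')^{p_k}$ for small $\mu$, whatever the policy. Theorem~\ref{th:growth} may be read as a counterpart for non-commuting Hessians.

Several of our tools are classical. Stabilization of linear systems by rotation is known in control theory~\cite{Crauel07}, as is the decoupling of slow modes by a Riccati equation~\cite{Kokotovic75}. The logarithmic relation between the symmetric and skew parts of a triangular matrix goes back to Kahan~\cite{Kahan73}, with sharp forms in~\cite{Pokrzywa81,Mathias93,Hadwin95}. Our contribution is to identify the rotation that a policy generates and to show that symmetric local Hessians realize the extremal behavior, at step-sizes that do not depend on $M$.

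\section{Modeling Conditions}
\begin{assumption}[\textbf{Combination policy}]\label{as:policy}
The matrix $A$ is non-negative and primitive, with $A^{\T}\one=\one$. Its Perron vector satisfies $Ap=p$, $\one^{\T}p=1$ and $p_k>0$.\hfill\qed
\end{assumption}
Vectors indexed by agents carry the inner product $\langle x,y\rangle=\sum_kp_kx_k^{\T}y_k$, and $\R^M$ carries the Euclidean one. Operator norms and adjoints $Y^*$ refer to these inner products. A $K\times K$ matrix acts on block vectors through $\otimes I_M$, which we omit. We write $Y_\pm=\frac12(Y\pm Y^*)$, $\spr(\cdot)$ for the spectral radius, $\circ$ for the entrywise product, and $\iota=\sqrt{-1}$. Jensen's inequality gives $\|A^{\T}\|\le1$, and $A$ is reversible exactly when $A^{\T}$ is self-adjoint.

At a fixed point $(w_1^\infty,\dots,w_K^\infty)$, the noiseless recursion~\eqref{eq:diffusion} has the Jacobian
\begin{equation}\label{eq:B}
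  \B\triangleq A^{\T}\D,\qquad \D\triangleq I-\mu\diag\{H_1,\dots,H_K\},\qquad H_k=\nabla^2J_k(w_k^\infty)
\end{equation}
The fixed point attracts a neighborhood if $\spr(\B)<1$ and is unstable if $\spr(\B)>1$. Let $H\triangleq\sum_kp_kH_k$. This is the Hessian of $J$ when the costs are quadratic, or when all agents sit at a common stationary point. In general, for $\rho$-Lipschitz Hessians, it lies within $\rho\sum_kp_k\|w_k^\infty-w_c\|$ of the Hessian of $J$ at the centroid $w_c$.

\begin{assumption}[\textbf{Curvature}]\label{as:curv}
The $H_k$ are symmetric and, for some $0\le\zeta\le\delta$:
\begin{equation}
  \|H_k\|\le\delta,\qquad\sum_{k=1}^Kp_k(H_k-H)^2\preceq\zeta^2I
\end{equation}
We write $\tau\triangleq-\lambda_{\min}(H)$, so that $\tau>0$ at a strict saddle-point.\hfill\qed
\end{assumption}
Any such matrices are the Hessians, at the common stationary point $w=0$, of the costs $J_k(w)=\frac12w^{\T}H_kw/(1+\|w\|^2)$. These costs and their first three derivatives are bounded by absolute multiples of $\delta$, so they meet the smoothness conditions of~\cite{VS19}.

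\begin{definition}[\textbf{Trapping threshold}]\label{def:threshold}
Fix $\bar\delta,\zeta>0$. The threshold $\tau^\star=\tau^\star(A,\mu,M)$ is the supremum of $\max\{\tau,0\}$ over all symmetric $M\times M$ matrices $H_1,\dots,H_K$ with
\begin{equation}\label{eq:class}
  \|H\|\le\bar\delta,\qquad\sum_kp_k(H_k-H)^2\preceq\zeta^2I,\qquad\spr(\B)<1
\end{equation}
In statements about $\tau^\star$ we set $\delta=\bar\delta+\zeta/\min_k\sqrt{p_k}$, so that the first two conditions imply Assumption~\ref{as:curv}.\hfill\qed
\end{definition}

\begin{definition}[\textbf{Policy indices}]
Let $N\triangleq A^{\T}-\one p^{\T}$ and $Z\triangleq\sum_{j\ge1}N^j=N(I-N)^{-1}$. Define
\begin{equation}
  \alpha\triangleq\|Z_-\|,\quad \nu\triangleq-\lambda_{\min}(Z_+),\quad t\triangleq\|(I-N)^{-1}\|,\quad\bar t\triangleq\sup_{|z|\ge1}\|(zI-N)^{-1}\|
\end{equation}
We call $A$ \emph{safe} if it is reversible and has no negative eigenvalue.\hfill\qed
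\end{definition}
We have $\|N\|\le1$ and $\spr(N)<1$, so $\|Z\|\le t$ and $1\le t\le\bar t<\infty$. Also $Z\one=Z^*\one=0$, so $\nu\ge0$. Since $I+Z=(I-N)^{-1}$, the index $\alpha$ vanishes exactly for reversible policies. The eigenvalues of $Z$ are $\lambda/(1-\lambda)$, with $\lambda$ an eigenvalue of $N$. Hence $A$ is safe exactly when $\alpha=\nu=0$.

The two indices scale differently. For $f=(I-N)g$ we have $2\langle f,Zf\rangle+\|f\|^2=\|g\|^2-\|Ng\|^2\ge0$, so $\nu\le\frac12$ on every network. In contrast, $\alpha$ grows linearly with $K$ on the ring of Section~\ref{sec:ring}.

\section{Stability Analysis}
\subsection{Centroid Relations}
Split a block vector orthogonally into its centroid $u\in\R^M$ and its deviation from $\one\otimes u$. Let $Eu\triangleq((H_k-H)u)_{k=1}^K$, and let $G$ be the compression of $\diag\{H_k\}$ to the space of deviations. Then $\|E\|\le\zeta$, $\|G\|\le\delta$, and
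\begin{equation}\label{eq:blocks}
  \B=\begin{bmatrix}I-\mu H&-\mu E^*\\-\mu NE&N(I-\mu G)\end{bmatrix}
\end{equation}

\begin{lemma}[\textbf{Exact centroid recursion}]\label{lem:centroid}
Under Assumptions~\ref{as:policy}--\ref{as:curv}, let $\mu\delta t\le\frac18$ and $\epsilon\triangleq5\mu\delta t^2$. There is a real $M\times M$ matrix
\begin{equation}\label{eq:F}
  F=I-\mu H+\mu^2W,\qquad\|W-E^*ZE\|\le\epsilon\zeta^2,\qquad\|F-I\|\le\tfrac54\mu\delta
\end{equation}
which depends continuously on the $H_k$, such that $\spr(\B)\ge\spr(F)$ and $\|\B^i\|\ge\frac12\|F^i\|$ for all $i$. If moreover $\mu\delta\bar t\le\frac18$, then $\spr(F)<1$ implies $\spr(\B)<1$.
\end{lemma}
\begin{proof}
By~\eqref{eq:blocks}, the subspace $\{(u,Xu)\}$ is invariant under $\B$ if and only if
\begin{equation}\label{eq:riccati}
  X=-\mu ZE+\mu(I-N)^{-1}\left(XH+XE^*X-NGX\right)
\end{equation}
Consider the ball $\|X\|\le2\mu t\zeta$, whose radius is at most $\frac14$. The first term on the right has norm at most $\mu t\zeta$. On the ball, the second has norm at most $\frac94\mu t\delta\|X\|\le\frac92\mu^2t^2\delta\zeta\le\mu t\zeta$ and Lipschitz constant at most $\frac52\mu t\delta\le\frac5{16}$. The right side is therefore a uniform contraction of the ball, and its fixed point $X$ is continuous in the data.

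Put $F=I-\mu H-\mu E^*X$ and $W=-E^*X/\mu$. The preceding bounds give~\eqref{eq:F}. The identity $\B^i(u,Xu)=(F^iu,XF^iu)$ gives the two lower bounds. In the coordinates $(u,y-Xu)$, the matrix $\B$ is block triangular with diagonal blocks $F$ and $B_2=N-\mu NG+\mu XE^*$. Since $\|B_2-N\|\le\frac54\mu\delta$, the condition $\mu\delta\bar t\le\frac18$ makes $zI-B_2$ invertible for all $|z|\ge1$.
\end{proof}
To leading order, the skew part of $F$ is $\mu^2E^*Z_-E$. This is the rotation generated by the policy.

\subsection{Effect of a Rotation}
We next bound how much growth a skew part can remove. Let $\Sg$ be the $M\times M$ matrix with entries $\Sg_{ab}=\operatorname{sign}(b-a)$, and let
\begin{equation}
  L_M\triangleq\frac1M\sum_{j=1}^M\left|\cot\frac{(2j-1)\pi}{2M}\right|,\qquad\ell_M\triangleq\frac2M\sum_{1\le j<M/2}\cot\frac{j\pi}M
\end{equation}
Both are positive for $M\ge3$. Both equal $\frac2\pi\ln M+O(1)$, because $\cot x-1/x$ is bounded on $(0,\pi/2]$. Parts (a) and (b) below are known~\cite{Kahan73,Pokrzywa81,Mathias93}, and we include their short proofs. Part (c) is a finite-horizon variant, obtained by the standard Fourier method for entrywise products~\cite{Bhatia07}.

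\begin{lemma}[\textbf{Growth lost to rotation}]\label{lem:rotation}
Let $Y$ be a complex and $F$ a real invertible $M\times M$ matrix, and let $\cond F=\|F\|\|F^{-1}\|$. Then:
\begin{enumerate}
\item[(a)] $\|\Sg\circ Y\|\le L_M\|Y\|$.
\item[(b)] $\spr(F)\ge\lambda_{\max}(F_+)-L_M\|F_-\|$.
\item[(c)] $\|F^i\|^{1/i}\ge\lambda_{\max}(F_+)-\frac2\pi\big(1+\ln(1+2i\ln\cond F)\big)\|F_-\|$ for all $i\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\theta_j=(2j-1)\pi/M$, so that $\sum_{d=1}^{M-1}e^{\iota\theta_jd}=\iota\cot(\theta_j/2)$. For $|n|<2M$, the average $\frac1M\sum_je^{\iota\theta_jn}$ equals $1$ at $n=0$, equals $-1$ at $n=\pm M$, and vanishes otherwise. Hence $\Sg_{ab}=\frac\iota M\sum_j\cot(\theta_j/2)e^{\iota\theta_j(a-b)}$. Entrywise multiplication by $e^{\iota\theta_j(a-b)}$ is a unitary conjugation, and (a) follows.

(b) Conjugate $F$ unitarily into $\Lambda+U$, with $\Lambda$ diagonal and $U$ strictly upper triangular. In this basis $F_+=\operatorname{Re}\Lambda+\Sg\circ F_-$. Now apply (a).

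(c) Let $\beta=\|F^i\|^{1/i}$ and $P=\sum_{j=0}^{i-1}\beta^{-2j}(F^j)^{\T}F^j$. Telescoping gives $F^{\T}PF\preceq\beta^2P$. Thus $\|P^{1/2}FP^{-1/2}\|\le\beta$, and so $PF+F^{\T}P\preceq2\beta P$. Termwise comparison gives $\ln\cond P\le D\triangleq2i\ln\cond F$. After scaling $P$ and changing the orthonormal basis, we may take $P=\diag\{e^{x_a}\}$ with $|x_a|\le D/2$. The Cauchy matrix $[(e^{x_a}+e^{x_b})^{-1}]$ is positive semidefinite. Multiplying $2\beta P-PF-F^{\T}P\succeq0$ entrywise by it yields
\begin{equation}
  F_++\left[\tanh\frac{x_a-x_b}2\right]\circ F_-\preceq\beta I
\end{equation}
With $U_s=\diag\{e^{\iota sx_a}\}$ we have $[\sin s(x_a-x_b)]\circ Y=(U_sYU_s^*-U_s^*YU_s)/(2\iota)$. This has norm at most $\min\{1,sD\}\|Y\|$, since $\|U_s-I\|\le sD/2$. Using $\tanh(x/2)=\int_0^\infty2\sin(sx)/\sinh(\pi s)\,ds$, we bound the norm of the entrywise product above by $\|F_-\|$ times
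\begin{equation}
  \int_0^\infty\frac{2\min\{1,sD\}}{\sinh\pi s}\,ds\le\frac2\pi+\frac2\pi\ln\coth\frac\pi{2D}\le\frac2\pi\big(1+\ln(1+D)\big)
\end{equation}
Here we split the integral at $1/D$ and used $\coth y\le1+1/y$. If $D=0$, the integral vanishes.
\end{proof}

\subsection{The Trapping Threshold}
We begin with reversible policies, for which a Rayleigh quotient suffices, as in~\cite{Daneshmand20}.
\begin{theorem}[\textbf{Reversible policies}]\label{th:rev}
Let Assumptions~\ref{as:policy}--\ref{as:curv} hold with $\tau>0$. If $A$ is safe, then $\spr(\B)\ge1+\mu\tau$ for every $\mu>0$. If $A$ is reversible, $\mu\delta<1$ and $\spr(\B)<1$, then $\tau\le2\mu\zeta^2\nu$.
\end{theorem}
\begin{proof}
Take a unit vector $v$ with $Hv=-\tau v$ and let $x=\one\otimes v$. If $A$ is safe, $A^{\T}$ has a positive semidefinite square root $\mathcal R$, and $\mathcal Rx=x$. The matrix $\B$ has the same eigenvalues as the self-adjoint $\mathcal C=\mathcal R\D\mathcal R$, and $\langle x,\mathcal Cx\rangle=1+\mu\tau$.

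In the second case, $\B$ is similar to the self-adjoint $\D^{1/2}A^{\T}\D^{1/2}$, so $\D A^{\T}\D\preceq\D$. Evaluating both sides at $x$ gives $(1+\mu\tau)^2+\mu^2\langle Ev,NEv\rangle\le1+\mu\tau$. Every negative eigenvalue $\lambda$ of $N$ satisfies $\lambda\ge2\lambda/(1-\lambda)\ge-2\nu$. Hence $\mu\tau\le2\mu^2\zeta^2\nu$.
\end{proof}

\begin{theorem}[\textbf{Growth under arbitrary policies}]\label{th:growth}
Let Assumptions~\ref{as:policy}--\ref{as:curv} hold with $\mu\delta t\le\frac18$, and let $\Delta(L)\triangleq\mu\zeta^2\left(\nu+\alpha L+\epsilon(1+L)\right)$. Then, for all $i\ge1$:
\begin{align}
  \spr(\B)&\ge1+\mu\tau-\mu\Delta(L_M)\label{eq:growth}\\
  \left(2\|\B^i\|\right)^{1/i}&\ge1+\mu\tau-\mu\Delta\Big(\tfrac2\pi\big(1+\ln(1+6\mu\delta i)\big)\Big)\label{eq:finite}
\end{align}
\end{theorem}
\begin{proof}
From~\eqref{eq:F} we obtain $\lambda_{\max}(F_+)\ge1+\mu\tau-\mu^2\zeta^2(\nu+\epsilon)$ and $\|F_-\|\le\mu^2\zeta^2(\alpha+\epsilon)$. With $y=\frac54\mu\delta\le\frac5{32}$, we also have $\ln\cond F\le2y/(1-y)\le3\mu\delta$. The claims now follow from Lemmas~\ref{lem:centroid} and~\ref{lem:rotation}.
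\end{proof}

We now show that the loss in~\eqref{eq:growth} does occur. Matching $F$ to leading order would not be enough, because the eigenvalues of a large triangular matrix are very sensitive to perturbations. We instead choose $H$ by a fixed-point argument that makes $F$ exactly triangular.

\begin{theorem}[\textbf{Attracting saddle-points}]\label{th:trap}
Let $\mu\delta\bar t\le\frac18$ and $\epsilon_M\triangleq\epsilon(1+L_M)$. Then $\tau^\star\ge\min\{\bar\delta,\mu\zeta^2(\nu-\epsilon)\}$. If $\alpha>0$ and $M\ge3$, then also
\begin{equation}\label{eq:lower}
  \tau^\star\ge\min\left\{\mu\zeta^2,\ \frac{\bar\delta}{t+\alpha L_M+\epsilon_M}\right\}\left(\alpha\ell_M-\epsilon_M\right)
\end{equation}
\end{theorem}
\begin{proof}
For the first claim we may assume $\nu>\epsilon$. Let $f$ be a unit eigenvector of $Z_+$ with eigenvalue $-\nu$; it is orthogonal to $\one$. Take $H_k=(-\tau+\zeta f_k)I$ with $0<\tau<\min\{\bar\delta,\mu\zeta^2(\nu-\epsilon)\}$. Then $\B$ consists of $M$ copies of a scalar problem, for which Lemma~\ref{lem:centroid} gives $0<F\le1+\mu\tau-\mu^2\zeta^2(\nu-\epsilon)<1$. Hence $\spr(\B)<1$. We prove~\eqref{eq:lower} in three steps.

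\emph{Step 1: a rotation.} For $1\le j<M/2$, let $c_j,s_j\in\R^M$ have entries $\sqrt{2/M}\cos(2\pi ja/M)$ and $\sqrt{2/M}\sin(2\pi ja/M)$, for $a=1,\dots,M$. Together with $v=\one/\sqrt M$, these vectors are orthonormal. Let $Q$ be the projection onto the span of the $c_j$ and $s_j$, and set
\begin{equation}
  U_1=\sum_j(c_jc_j^{\T}-s_js_j^{\T}),\quad U_2=\sum_j(c_js_j^{\T}+s_jc_j^{\T}),\quad\Omega=\sum_j(c_js_j^{\T}-s_jc_j^{\T})
\end{equation}
Then $U_1^2=U_2^2=Q$, $U_1U_2=-U_2U_1=\Omega$, $\|\Omega\|=1$ and $Qv=0$. The entries of $\Omega$ are $\Omega_{ab}=\frac2M\sum_j\sin(2\pi j(b-a)/M)$. For an $M$-th root of unity $z\ne1$ we have $\sum_{d=1}^{M-1}(M-d)z^d=Mz/(1-z)$. Taking imaginary parts gives
\begin{equation}\label{eq:ell}
  v^{\T}(\Sg\circ\Omega)v=\frac4{M^2}\sum_j\sum_{d=1}^{M-1}(M-d)\sin\frac{2\pi jd}M=\ell_M
\end{equation}

\emph{Step 2: local Hessians that generate it.} The operator $Z_-$ is real, skew-adjoint and annihilates $\one$. So there are real orthonormal $f,g\perp\one$ with $\langle f,Z_-g\rangle=\alpha$. Choose $\xi>0$ with $\mu\xi^2$ strictly below the minimum in~\eqref{eq:lower}. For symmetric $H$ with $\|H\|\le\bar\delta$, put
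\begin{equation}
  H_k=H+\frac\xi{\sqrt2}\left(f_kU_1+g_kU_2\right)
\end{equation}
These matrices have weighted mean $H$, and $\sum_kp_k(H_k-H)^2=\xi^2Q\preceq\zeta^2I$. Multiplying out gives $E^*ZE=\xi^2(\kappa Q+\alpha\Omega)$, where $\kappa=\frac12(\langle f,Zf\rangle+\langle g,Zg\rangle)$ satisfies $|\kappa|\le t$. Lemma~\ref{lem:centroid}, with $\xi$ in place of $\zeta$, provides a continuous function
\begin{equation}
  W(H)=\xi^2(\kappa Q+\alpha\Omega)+R(H),\qquad\|R(H)\|\le\epsilon\xi^2
\end{equation}

\emph{Step 3: the global Hessian.} For $\eta>0$, define the symmetric matrix
\begin{equation}
  \Phi(H)=\eta I+\mu W(H)_+-\mu\,\Sg\circ W(H)_-
\end{equation}
By Lemma~\ref{lem:rotation}(a), $\|\Phi(H)\|\le\eta+\mu\xi^2(t+\alpha L_M+\epsilon_M)$, which is at most $\bar\delta$ for small $\eta$. Brouwer's theorem then gives a symmetric $H$ with $\|H\|\le\bar\delta$ and $H=\Phi(H)$. For this choice:
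\begin{equation}
  F=(1-\mu\eta)I+\mu^2\left(W_-+\Sg\circ W_-\right)
\end{equation}
The last term is strictly upper triangular. Hence $\spr(F)=1-\mu\eta<1$, and $\spr(\B)<1$ by Lemma~\ref{lem:centroid}. On the other hand, $Qv=0$ and~\eqref{eq:ell} give
\begin{equation}
  \lambda_{\min}(H)\le v^{\T}\Phi(H)v\le\eta-\mu\xi^2\left(\alpha\ell_M-\epsilon_M\right)
\end{equation}
Let $\eta\downarrow0$, and then let $\mu\xi^2$ increase to the minimum in~\eqref{eq:lower}.
\end{proof}

The upper and lower bounds combine into our main result.
\begin{theorem}[\textbf{Trapping threshold}]\label{th:main}
Fix $\bar\delta,\zeta>0$ and a policy satisfying Assumption~\ref{as:policy}.
\begin{enumerate}
\item[(a)] For every $\mu>0$ and $M\ge3$, we have $\tau^\star=0$ if and only if $A$ is safe.
\item[(b)] There are absolute constants $c,C>0$, and a $\mu_0>0$ depending only on $A,\bar\delta,\zeta$, such that for all $\mu\le\mu_0$ and all $M\ge3$:
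\begin{equation}
  c\min\left\{\bar\delta,\ \mu\zeta^2(\nu+\alpha\ln M)\right\}\le\tau^\star\le C\min\left\{\bar\delta,\ \mu\zeta^2(\nu+\alpha\ln M)\right\}
\end{equation}
\item[(c)] If $A$ is not reversible, then as $\mu\to0$ and $M\to\infty$, at any relative speed:
\begin{equation}\label{eq:sharp}
  \tau^\star=(1+o(1))\min\left\{\bar\delta,\ \frac2\pi\,\alpha\zeta^2\mu\ln M\right\}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
We start with (b). For $M\ge3$, the quantities $\ell_M$, $L_M$, $1+L_M$ and $\ln M$ agree up to absolute factors. We can therefore choose $\mu_0$, independently of $M$, so that for $\mu\le\mu_0$:
\begin{equation}
  \mu\delta\bar t\le\tfrac18,\qquad\mu\zeta^2t\le\bar\delta,\qquad\epsilon\le\tfrac12\nu\ \text{ if }\nu>0,\qquad\epsilon_M\le\tfrac12\alpha\ell_M\ \text{ if }\alpha>0
\end{equation}
Always $\tau^\star\le\bar\delta$. The rest of the upper bound follows from Theorem~\ref{th:rev} if $\alpha=0$. If $\alpha>0$, it follows from $\tau^\star\le\Delta(L_M)$, a consequence of~\eqref{eq:growth}. For the lower bound, Theorem~\ref{th:trap} gives $\tau^\star\ge\min\{\bar\delta,\mu\zeta^2\nu/2\}$. If $\alpha>0$, we insert $1/(x+y)\ge\frac12\min\{1/x,1/y\}$ and $\bar\delta/t\ge\mu\zeta^2$ into~\eqref{eq:lower} to get
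\begin{equation}
  \tau^\star\ge\frac14\min\left\{\mu\zeta^2\alpha\ell_M,\ \frac{\bar\delta\,\ell_M}{L_M+\ell_M/2}\right\}
\end{equation}
The larger of these two lower bounds proves (b).

For (c), use $\tau^\star\le\min\{\bar\delta,\Delta(L_M)\}$ together with~\eqref{eq:lower}. Since $\epsilon\to0$, each of $\nu+\alpha L_M+\epsilon_M$, $t+\alpha L_M+\epsilon_M$ and $\alpha\ell_M-\epsilon_M$ equals $(1+o(1))\frac2\pi\alpha\ln M$.

For (a), safe policies have $\tau^\star=0$ by Theorem~\ref{th:rev}, and all others have $\tau^\star>0$ for $\mu\le\mu_0$ by (b). For $\mu>\mu_0$, take Hessians that are trapped at step-size $\mu_0$ and multiply them by $\mu_0/\mu$. This preserves $\B$ and~\eqref{eq:class}.
\end{proof}

Fix any curvature $0<\tau<\bar\delta$ and any non-reversible policy, for instance one on three agents. By Theorem~\ref{th:main}, the smallest dimension in which a saddle-point of curvature at least $\tau$ can be attracting is
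\begin{equation}
  M=\exp\left((1+o(1))\frac{\pi\tau}{2\alpha\zeta^2\mu}\right),\qquad\mu\to0
\end{equation}
Thus no step-size chosen independently of the dimension excludes such points.

These high-dimensional traps are fragile. For fixed $A,\delta,\zeta,\tau$ and small $\mu$, the right side of~\eqref{eq:finite} exceeds $1+\mu\tau/2$ for $e^{\Omega(1/\mu)}$ iterations, in every dimension. Some perturbation is therefore amplified by a doubly exponential factor before it decays, and we make no claim that these traps survive noise of a realistic size. Section~\ref{sec:ring} gives a trap that does, in which $M=3$ and $\alpha$ is large.

\section{Comparative Analysis}\label{sec:comp}
To compare policies on the noisy, nonlinear recursion, we fix a saddle-point $w^\star$, take $H_k=\nabla^2J_k(w^\star)$, and define the escape time
\begin{equation}
  T_r\triangleq\min\left\{i\ge0:\max_k\|\w_{k,i}-w^\star\|>r\right\}
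\end{equation}
This is the first time that some agent leaves. A lower bound on $T_r$ confines all agents, and hence the centroid. An upper bound does not assert that the agents leave together.

\subsection{Linear Speedup Using Safe Policies}
The following is an adaptation of the coupling argument of Jin et al.~\cite{Jin21}.
\begin{theorem}[\textbf{Escape under safe policies}]\label{th:escape}
Let $A$ be safe, and let Assumptions~\ref{as:policy}--\ref{as:curv} hold with $\tau>0$ and $\mu\delta\le1$. Suppose that the local Hessians are $\rho$-Lipschitz within distance $r$ of $w^\star$, and that the $\s_{k,i}\sim\mathcal N(0,\sigma_k^2I/M)$ are independent, with $\sigma_k>0$. Set
\begin{equation}
  \theta=\frac14\min_k\sigma_k\sqrt{\frac{p_k}M},\qquad n=\left\lceil\frac2{\mu\tau}\ln\left(2+\frac{12r}{\mu\theta}\right)\right\rceil
\end{equation}
If $\mu\rho rn\le\frac13$, then $\E T_r\le3n$ from every initialization.
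\end{theorem}
\begin{proof}
The operator $\mathcal C=\mathcal R\D\mathcal R$ in the proof of Theorem~\ref{th:rev} is now positive semidefinite. Let $q$ be a unit eigenvector for its eigenvalue $\beta=\|\mathcal C\|\ge1+\mu\tau$. Run a second copy of~\eqref{eq:diffusion} with the same initialization and noise, except that $u=\theta\D\mathcal Rq/\beta$ is subtracted from the noise at time $1$. Since $\|u\|\le2\theta$, the relative entropy between the two noise laws is $\frac M2\sum_k\|u_k\|^2/\sigma_k^2\le\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

Let $d_i$ be the difference between the values of $\mathcal R\boldsymbol\phi_i$ in the two runs. Then $d_1=\mu\theta q$, and the iterates differ by $\mathcal Rd_i$. Suppose that neither run escapes by time $n$. For $1\le i\le n$, the fundamental theorem of calculus gives $d_{i+1}=\mathcal R(\D+\mu\mathcal E_i)\mathcal Rd_i$ with $\|\mathcal E_i\|\le\rho r$. Expanding the product:
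\begin{equation}
  \|d_{n+1}\|\ge\mu\theta\left(2\beta^n-(\beta+\mu\rho r)^n\right)\ge(2-e^{1/3})\,\mu\theta\beta^n>6r
\end{equation}
But $\|d_{n+1}\|\le3\|\mathcal Rd_n\|\le6r$, a contradiction. So at least one run escapes, and $2\Pr\{T_r\le n\}+\frac14\ge1$. This holds from every initialization, and the Markov property gives $\E T_r\le8n/3$.
\end{proof}
Take $p_k=1/K$, $\sigma_k=\sigma$ and the step-size~\eqref{eq:norm}. The bound is then $O(\sigma^2/(\mu\tau K))$ at a radius of order $\tau/\rho$, both up to a logarithm. It holds for all $K\le\sigma^2/(\mu\delta)$ and does not involve the mixing rate.

\subsection{Choosing Among Optimal Combination Weights}
On an undirected graph with neighborhood sizes $n_k$, the policy recommended in~\cite{VS19} has weights $a^o_{\ell k}=\sigma_k^2/\max\{n_k\sigma_k^2,n_\ell\sigma_\ell^2\}$ between distinct neighbors. It is reversible with $p_k\propto\sigma_k^{-2}$. By Theorem~\ref{th:rev} and $\nu\le\frac12$, it traps no curvature above $\mu\zeta^2$ when $\mu\delta<1$, for any $K$ and $M$.

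It need not be safe. On a ring of even length $K\ge4$ with equal variances, it has the eigenvalue $-\frac13$, and $\nu=\frac14$. The lazy policy $\frac12(I+A^o)$ has the same Perron vector, so it solves the same design problem, and it is safe. More generally, a reversible policy uses only two-way links. A graph with self-loops therefore admits a safe policy if and only if its two-way links connect all agents.

\section{A Trap That Withstands Noise}\label{sec:ring}
We now examine the loss simulated in~\cite{VS19}, with one hidden unit and two features:
\begin{equation}\label{eq:loss}
  J_k(w)=\E\ln\left(1+e^{-\boldsymbol\gamma_kw_1w_2^{\T}\boldsymbol h_k}\right)+\frac\eta2\|w\|^2,\qquad w=(w_1,w_2)\in\R\times\R^2
\end{equation}
The labels are $\boldsymbol\gamma_k=\pm1$ and the features satisfy $\|\boldsymbol h_k\|\le4$. The point $w^\star=0$ is stationary for every agent, with
\begin{equation}
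  H_k=\eta I-V(m_k),\qquad V(m)\triangleq\begin{bmatrix}0&m^{\T}\\m&0\end{bmatrix},\qquad m_k\triangleq\tfrac12\E\boldsymbol\gamma_k\boldsymbol h_k
\end{equation}
Any vectors with $\|m_k\|\le2$ can occur. We consider data with $\frac1K\sum_km_k=(m_0,0)$ and set $\eta=m_0/2$. The origin is then a strict saddle-point of $J$ with $\tau=m_0/2$.

The policy is the directed ring $a_{kk}=a_{k-1,k}=\frac12$, with indices modulo $K\ge3$. It is doubly stochastic, so it minimizes $\sum_kp_k^2\sigma_k^2$ when the variances are equal. It is also circulant, with eigenvalues $\frac12(1+e^{-2\pi\iota j/K})$. For $1\le j<K$, the corresponding eigenvalues of $Z$ are $-\iota\cot(\pi j/K)$. Hence its mixing rate is $\cos(\pi/K)$, and
\begin{equation}\label{eq:ring}
  \nu=0,\qquad\alpha=\cot(\pi/K),\qquad t=1/\sin(\pi/K)\le K/2
\end{equation}

\begin{theorem}[\textbf{Trapping on the directed ring}]\label{th:ring}
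There are absolute constants $m_0,c\in(0,1)$ such that the following hold for $\mu\le c$.
\begin{enumerate}
\item[(a)] If $\mu K\le c$, then $\spr(\B)\ge1+\mu\tau/2$ for all data as above.
\item[(b)] If $\mu K\ge1$, let $q=\lfloor\mu K\rfloor$ and $m_k=\left(m_0+\cos(2\pi qk/K),\ \sin(2\pi qk/K)\right)$. Then $\spr(\B)\le1-c\mu$. Suppose further that, given the past $\boldsymbol{\mathcal F}_{i-1}$ and whenever $\|\w_{k,i-1}\|\le1$:
\begin{equation}\label{eq:subg}
  \E\left\{e^{a^{\T}\s_{k,i}}\,\middle|\,\boldsymbol{\mathcal F}_{i-1}\right\}\le e^{\sigma^2\|a\|^2/2}\quad\text{for all }a\in\R^3
\end{equation}
Then for $0<r\le c$, $\max_k\|\w_{k,0}\|\le cr$ and all $n\ge1$:
\begin{equation}\label{eq:exit}
  \Pr\{T_r\le n\}\le6Kn\exp\left(-\frac{c\,r^2}{\mu\sigma^2}\right)
\end{equation}
\end{enumerate}
\end{theorem}
Condition~\eqref{eq:subg} covers the Gaussian noise of Theorem~\ref{th:escape} with $\sigma_k=\sigma$. With a larger $\sigma$, it also covers the sum of that noise and the sampling noise of~\eqref{eq:loss}.

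\begin{proof}
For (a), take $\zeta=\delta=3$ in Theorem~\ref{th:growth}. By~\eqref{eq:ring}, $\Delta(L_3)=O(\mu K+\mu^2K^2)$. This is at most $\tau/2$ once $c$ is small relative to $m_0$.

For (b), note that $1\le q<K$, so the $m_k$ do average to $(m_0,0)$. Put $d=q/K$ and $b=2\mu/d\in[2,4]$. Let $m(x)=(m_0+\cos2\pi x,\sin2\pi x)$ and $H(x)=\eta I-V(m(x))$, so that $H_k=H(kd)$. Let $D(x)=I-\mu H(x)$.

\emph{Step 1: one period of the data is a rotation.} Let $\Psi$ be the transition matrix of $y'=bV(m(x))y$ from $x=0$ to $x=1$. With $\Sigma=\diag\{1,-1,-1\}$ we have $V\Sigma+\Sigma V=0$ and $\operatorname{tr}V=0$. Therefore $\Psi^{\T}\Sigma\Psi=\Sigma$ and $\det\Psi=1$. In particular $\operatorname{tr}\Psi^{-1}=\operatorname{tr}\Psi$, so the characteristic polynomial of $\Psi$ is
\begin{equation}
  (z-1)\left(z^2-(\operatorname{tr}\Psi-1)z+1\right)
\end{equation}
Its roots are distinct and of modulus one whenever $-1<\operatorname{tr}\Psi<3$. For $m_0=0$, passing to a frame in which the last two coordinates rotate by the angle $2\pi x$ gives
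\begin{equation}
  \Psi=\exp\begin{bmatrix}0&b&0\\b&0&2\pi\\0&-2\pi&0\end{bmatrix},\qquad\operatorname{tr}\Psi=1+2\cos\sqrt{4\pi^2-b^2}
\end{equation}
For $b\in[2,4]$, the square root lies in a compact subset of $(\pi,2\pi)$. By continuity we can fix $m_0\in(0,1)$ such that $\operatorname{tr}\Psi$ stays in a compact subset of $(-1,3)$ for all $b\in[2,4]$. The eigenvalues of $\Psi$ are then uniformly separated, so its powers are bounded uniformly in $b$. (The matrices $V(m)$ generate Lorentz boosts, and this step is the Thomas--Wigner rotation of special relativity.) With $m_0$ fixed, all constants below are absolute.

\emph{Step 2: a contracting norm.} By Step 1, the transition matrix $\Gamma(x,x')$ of $y'=-bH(x)y$ has norm $O(e^{-2\eta(x-x')})$ for $x\ge x'$. Define
\begin{equation}
  P(x)=\int_{-\infty}^x\Gamma(x,x')\Gamma(x,x')^{\T}dx',\qquad\text{so that}\quad P'=I-b(HP+PH)
\end{equation}
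where $H=H(x)$. The function $P$ has period one, and $P$, $P^{-1}$, $P'$ and $P''$ are bounded uniformly in $x$ and $b$. Since $\mu=bd/2$, Taylor's theorem gives
\begin{align}
  \tfrac12(DPD)(x)+\tfrac12(DPD)(x-d)&=P(x)-\tfrac d2\left(P'+b(HP+PH)\right)(x)+O(d^2)\notag\\
  &=P(x)-\tfrac d2I+O(d^2)\ \preceq\ (1-c_1\mu)^2P(x)\label{eq:lyap}
\end{align}
for some $c_1>0$ and all sufficiently small $\mu$.

Define $|w|_P=\max_k\|P(kd)^{-1/2}w_k\|$. This norm is within a constant factor $C_1\ge1$ of $\max_k\|w_k\|$. Moreover, $|w|_P\le1$ holds exactly when $w_kw_k^{\T}\preceq P(kd)$ for all $k$. Now $(\B w)_k$ is the average of $D(kd)w_k$ and $D(kd-d)w_{k-1}$, and the map $y\mapsto yy^{\T}$ is convex in the semidefinite order. So~\eqref{eq:lyap} implies
\begin{equation}\label{eq:contract}
  |\B w|_P\le(1-c_1\mu)|w|_P
\end{equation}
which proves the bound on $\spr(\B)$.

\emph{Step 3: noise.} Let $\boldsymbol z_i=-\mu\sum_{j=1}^i\B^{i-j}A^{\T}\s_j\one\{j\le T_r\}$ and $r_1=r/(2C_1)$. The event $\{j\le T_r\}$ belongs to $\boldsymbol{\mathcal F}_{j-1}$. Each of the $3K$ scalar entries of $\boldsymbol z_i$ has the form $\sum_j\sum_ku_{jk}^{\T}\s_{k,j}\one\{j\le T_r\}$ with deterministic $u_{jk}$. By~\eqref{eq:contract} and duality,
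\begin{equation}
  \sum_k\|u_{jk}\|\le C_1^2\mu(1-c_1\mu)^{i-j}
\end{equation}
H\"older's inequality and~\eqref{eq:subg} show that the $j$-th term is conditionally sub-Gaussian with variance proxy $\sigma^2(\sum_k\|u_{jk}\|)^2$. Summing over $j$, each entry has variance proxy at most $C_1^4\mu\sigma^2/c_1$. Chernoff's bound and a union bound show that the event $\max_{i\le n}|\boldsymbol z_i|_P>r_1$ has probability at most the right side of~\eqref{eq:exit}, for small $c$.

\emph{Step 4: nonlinearity.} The third derivatives of~\eqref{eq:loss} are bounded on the unit ball. Hence, for $1\le i\le T_r$ and some constant $C_2$:
\begin{equation}
  |\w_i-\boldsymbol z_i|_P\le(1-c_1\mu)|\w_{i-1}-\boldsymbol z_{i-1}|_P+C_2\mu|\w_{i-1}|_P^2
\end{equation}
Take $c$ so small that $4C_2r_1\le c_1$ and $|\w_0|_P\le r_1$. Outside the event of Step 3, induction gives $|\w_i-\boldsymbol z_i|_P\le r_1$, and so $|\w_i|_P\le2r_1$, for all $i\le\min\{n,T_r\}$. At all these times $\max_k\|\w_{k,i}\|\le r$, which forces $T_r>n$.
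\end{proof}

Finally, apply the normalization~\eqref{eq:norm}, so that the step-size is $\mu'=\mu K/\sigma^2$, and assume $\mu'\le c$. By part (a), the rate of instability grows at least linearly in $K$ while $K\le\sigma\sqrt{c/\mu}$. By part (b), it can be negative as soon as $K\ge\sigma/\sqrt\mu$. The critical network size is therefore of order $\sigma/\sqrt\mu$.

For a direct comparison, fix $\sigma$, let $\mu=\sigma^2/K^2$, and start all agents at the origin. Use the data of part (b) and the Gaussian noise of Theorem~\ref{th:escape}. Consider also the undirected ring in which each agent gives the weight $1/(4+4\cos(\pi/K))$ to each of its two neighbors. This policy is safe. It has the same Perron vector as the directed ring and exactly the same mixing rate $\cos(\pi/K)$. With $r$ a sufficiently small multiple of $1/\ln K$, Theorems~\ref{th:escape} and~\ref{th:ring} give, as $K\to\infty$:
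\begin{equation}
  \E T_r=O(K\ln K)\quad\text{(undirected)},\qquad\E T_r\ge\exp\left(\Omega(K/\ln^2K)\right)\quad\text{(directed)}
\end{equation}
No estimate that depends on the policy only through its Perron vector and mixing rate can be accurate for both.

\end{document}
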